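\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{mathptmx}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\artanh}{\operatorname{artanh}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\begin{document}

\title{The Stability Angle of a Coupled System:\\ Optimal Preconditioners and the Number of Inner Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many saddle point matrices from optimal control have the form $\sum_j S_j\otimes K_j$, with small $k\times k$ matrices $S_j$ and large Hermitian positive definite matrices $K_j$. We show that one angle $\varphi$, computable from the $S_j$, determines the difficulty of such a system in the worst case over all $K_j$. For preconditioners that are linear in the $K_j$, the infimum of the condition number is $1/\sin\varphi$ whenever it is finite. We then consider all methods, adaptive or nested, that are composed of linear combinations, a bounded number of products with the $K_j$, and solves with positive definite matrices that are linear in the $K_j$. Up to a factor $k$ in either direction and an additive term, they need $\ln(1/\varepsilon)/\artanh\sin\varphi$ solves for accuracy $\varepsilon$. For fixed $k$, a parameter-robust method of this kind therefore exists if and only if $\varphi$ stays away from zero. In that case constant test matrices provide one, after a block triangularization if necessary. For time-periodic control problems we obtain optimal preconditioners, and we show that no such method is robust for unrelated observation and control weights.

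\smallskip
\noindent{\bf Keywords:} Saddle point problems, inf-sup constants, robust preconditioning, complexity lower bounds, optimal control

\smallskip
\noindent{\bf Mathematical Subject Classification (2020):} 65F08, 65F10, 65Y20, 15A22, 49M41
\end{abstract}

\section{Introduction}

We study linear systems of the form
\begin{equation}\label{sys}
 \bS(\bK)\,x=f \quad\text{with}\quad \bS(\bK)=\sum_{j=1}^d S_j\otimes K_j .
\end{equation}
The matrices $S_j\in\CC^{k\times k}$ describe the coupling of $k$ unknown fields and contain the model parameters. The matrices $K_j\in\CC^{n\times n}$ are Hermitian and positive definite, typically mass and stiffness matrices, and $n$ is arbitrary. Such a tuple $\bK=(K_1,\dots,K_d)$ is called \emph{positive}. The tuple $\bS$ is called \emph{regular} if $\bS(\bK)$ is nonsingular for every positive $\bK$. An example is the matrix
\begin{equation}\label{model}
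 \begin{bmatrix} M & \sqrt\nu\,(K-i\omega M)\\ \sqrt\nu\,(K+i\omega M) & -M\end{bmatrix}
\end{equation}
from time-periodic parabolic control with cost parameter $\nu>0$ and frequency $\omega\ge0$.

Krendl, Simoncini and Zulehner \cite{KSZ} analysed the preconditioner from \cite{KK} for (\ref{model}), whose two diagonal blocks are $M+\sqrt\nu(K+\omega M)$. They tested the equation with $(H\otimes I)x$ for a constant $2\times2$ matrix $H$ and bounded the condition number by $\sqrt3$. Only the positivity of $M$ and $K$ enters. The estimate thus survives the restriction to a subspace, which gave them a robust preconditioner for Stokes control as well. Their Remarks 1 and 2 record the existence of such a test operator as a sufficient condition for stability.

Estimates that use nothing but positivity underlie many other robust methods, see, e.g., \cite{SZ,Z,PW,BBCW,KL}. For other problems, such as those with restricted observation or control, the bounds in \cite{SU,HH} depend on the cost parameter, while the robust preconditioners in \cite{MNN,BSZ} require inner problems of higher order. The criteria in \cite{Z,BSZ} characterize robust block diagonal norms, but they do not tell whether any of these norms can be realized by simple inner solves. So we ask when a test matrix $H$ exists, what the best resulting bound is, and whether a more elaborate method can succeed where $H$ fails.

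All three questions are answered by the \emph{stability angle}
\begin{equation}\label{angle}
 \varphi(\bS)=\inf\big\{\tau\in[0,\tfrac\pi2] : \ \bS(e^{i\tau}\bK^++e^{-i\tau}\bK^-)\text{ is singular for some positive }\bK^+,\bK^-\big\}.
\end{equation}
The value $\tau=\pi/2$ always belongs to this set. For $0<\tau<\pi/2$, the matrices $e^{i\tau}K^++e^{-i\tau}K^-$ are exactly those with numerical range in the open sector $|\arg z|<\tau$. Hence $\varphi$ measures how far the $K_j$ can be turned into the complex plane before the system breaks down. Its definition involves neither a norm nor an algorithm.

We call a tuple $\bP$ of positive semidefinite $m\times m$ matrices with positive definite sum \emph{definite}. Then $\bP(\bK)$ is positive definite for all positive $\bK$, and we call an application of $\bP(\bK)^{-1}$ a \emph{definite solve} of size $m$. For $m=1$ this is a solve with a nonnegative combination of the $K_j$. Our results for regular $\bS$ are as follows.

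First, if any norms of the form $\bP(\bK)$ are stable uniformly in $\bK$, then a constant test matrix proves it, with no loss in the inf-sup constant. In this case the infimum of the achievable condition numbers is $1/\sin\varphi$.

The second result is the main one. Consider all methods that form linear combinations, multiply by the $K_j$ a number of times that is bounded independently of $\bK$, and use definite solves. Let $N_\bS(\varepsilon)$ be the least total size of the solves that guarantees an error reduction by $\varepsilon\in(0,1)$ for all positive $\bK$, in any norm of the wide class defined in Sect.~\ref{cost}. Then
\begin{equation}\label{main}
 \frac1k\cdot\frac{\ln(1/\varepsilon)}{\artanh\sin\varphi}\ \le\ N_\bS(\varepsilon)\ \le\ k\left(\frac{\ln(2/\varepsilon)}{\artanh\sin\varphi}+2\right),
\end{equation}
where $N_\bS(\varepsilon)=\infty$ for $\varphi=0$. The upper bound comes from constant test matrices. The lower bound applies to flexible and nested Krylov methods, block triangular and matching preconditioners, varying shifts, and rational approximations of interpolation norms, as long as they are built from these operations. For fixed $k$, the device of \cite{KSZ} is therefore complete: after a block triangularization it yields a robust method whenever one exists in this class. The lower bound does not concern methods that use further information on the $K_j$, such as a mesh hierarchy for the coupled system.

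Several ingredients have predecessors. Testing with an operator is the $T$-coercivity of \cite{BCZ}. Common multipliers that confine the phases of several matrices are studied in control theory \cite{WCQ,RMCQK}. The first part of Theorem~\ref{thm:dual} is essentially a case of the invertibility certificates for linear pencils in \cite[Theorem~1.4]{HKMV}, see also \cite{V}. We include a short proof. Preconditioning with the Hermitian part is classical \cite{W}, and so is the Bernstein--Walsh inequality \cite{Walsh} used for the lower bound. Lower bounds for methods that use only matrix-vector products can be found in \cite{N,DEM}. To our knowledge, the formula for the optimal condition number and the estimate (\ref{main}) are new.

In Sect.~\ref{general} we relate the angle to test matrices and to optimal norms. Hermitian systems and constraints are treated in Sect.~\ref{hermitian}. Sect.~\ref{cost} contains the proof of (\ref{main}), and in Sect.~\ref{applications} we compute the angle for control problems. After some concluding remarks, an appendix supplies two facts from potential theory.

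\section{The general case}\label{general}

We write $\langle x,y\rangle=y^*x$, $|x|^2=\langle x,x\rangle$, $\|x\|_P^2=\langle Px,x\rangle$, $\Re T=(T+T^*)/2$ and $\Im T=(T-T^*)/(2i)$. The symbol $\preceq$ denotes the semidefinite order. Note that $\varphi(\bS)>0$ implies regularity. The angle does not change if $S_j$ is replaced by $U^*S_jV$ with nonsingular $U$ and $V$. If all $S_j$ are block triangular with square diagonal blocks, then $\varphi(\bS)$ is the smallest of the angles of the diagonal blocks.

For $0<\psi<\pi/2$, a nonsingular matrix $H\in\CC^{k\times k}$ is called a \emph{$\psi$-multiplier} of $\bS$ if
\begin{equation}\label{mult}
 \Re\langle S_jv,Hv\rangle\ge\sin\psi\,|\langle S_jv,Hv\rangle|\quad\text{for all } v\in\CC^k \text{ and all } j .
\end{equation}
A \emph{multiplier} is a $\psi$-multiplier for some $\psi$. Condition (\ref{mult}) is equivalent to each of the linear matrix inequalities
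\begin{equation}\label{lmi}
 \pm\Im(H^*S_j)\preceq\cot\psi\,\Re(H^*S_j),\qquad\qquad \Re(e^{\pm i\psi}H^*S_j)\succeq0 ,
\end{equation}
required for both signs and all $j$. If $H$ is a $\psi$-multiplier of $(U^*S_jV)_j$, then $UHV^{-1}$ is one of $\bS$. We shall often use that, for a matrix $T$ with $\pm\Im T\preceq c\Re T$ and $c>0$,
\begin{equation}\label{ker}
 \Re\langle Tv,v\rangle=0\quad\Longrightarrow\quad Tv=T^*v=0 .
\end{equation}
Indeed, $v$ lies in the kernels of both semidefinite matrices $c\Re T\pm\Im T$. Consequently $|Tv|^2+|T^*v|^2\le C\Re\langle Tv,v\rangle$ for all $v$, with a constant $C$ depending on $T$.

\begin{lemma}\label{lem:suff}
Assume that the $S_j$ have no common null vector. Let $H$ be a $\psi$-multiplier and $P_j=\Re(H^*S_j)$. Then $\bP$ is definite, $\varphi(\bS)\ge\psi$, and for every positive $\bK$
\[
 \bP(\bK)^{-1/2}\,(H^*\otimes I)\,\bS(\bK)\,\bP(\bK)^{-1/2}=I+iY\quad\text{with}\quad Y=Y^*,\ \ \|Y\|\le\cot\psi .
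\]
\end{lemma}

\begin{proof}
By (\ref{ker}) we have $\ker P_j=\ker S_j$, so $\bP$ is definite. The formula follows by tensoring the first inequality in (\ref{lmi}) with $K_j$ and summing. For $0\le\tau<\psi$ we have $\Re(e^{\pm i\tau}H^*S_j)\succeq(\cos\tau-\sin\tau\cot\psi)P_j$ with a positive factor. Hence $(H^*\otimes I)\,\bS(e^{i\tau}\bK^++e^{-i\tau}\bK^-)$ has a positive definite Hermitian part and is nonsingular.
\end{proof}

In particular, every definite tuple has the angle $\pi/2$. The converse of the lemma rests on the vector $z\in\CC^{k\cdot k}$ whose blocks are the unit vectors of $\CC^k$. For $A,G\in\CC^{k\times k}$ we have
\begin{equation}\label{vec}
 (A\otimes G^T)z=(AG\otimes I)z,\qquad \langle(A\otimes G^T)z,z\rangle=\tr(AG),
\end{equation}
and every vector in $\CC^{k\cdot k}$ is of the form $(H\otimes I)z$.

\begin{theorem}\label{thm:dual}
Let $0<\psi<\varphi(\bS)$.
\begin{enumerate}
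\item There are nonsingular $U$, $V$ such that the matrices $U^*S_jV$ are block upper triangular, with square diagonal blocks, and each tuple of diagonal blocks has a $\psi$-multiplier.
\item If $\bS$ has any multiplier, then it has a $\psi$-multiplier.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the convex cone of all matrices $\sum_jS_j(e^{i\psi}G_j^++e^{-i\psi}G_j^-)$ with positive definite $G_j^\pm\in\CC^{k\times k}$. It does not contain $0$. Otherwise, by (\ref{vec}), $z$ would be a null vector of $\bS(e^{i\psi}\bK^++e^{-i\psi}\bK^-)$ for $K_j^\pm=(G_j^\pm)^T$. Hence some functional $X\mapsto\Re\tr(H^*X)$ with $H\ne0$ is nonnegative on the cone. This means that $H$ satisfies (\ref{lmi}).

If $H$ is nonsingular, both claims hold. This is always so for $k=1$. Otherwise, (\ref{ker}) gives $H^*S_jv=0$ for $v\in\ker H$, that is,
\begin{equation}\label{inv}
 S_j\ker H\subset\ker H^*\quad\text{for all }j .
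\end{equation}
The two kernels have the same dimension, strictly between $0$ and $k$. So the $S_j$ are block triangular in suitable bases, and the first claim follows by induction on $k$.

The second claim is also proved by induction on $k$. After replacing $S_j$ by $H_0^*S_j$ for a multiplier $H_0$, we may assume that $I$ is a multiplier. Construct $H\neq0$ as above, and suppose that it is singular. If $v$ lies in both the kernel and the range of $H$, then $\langle S_jv,v\rangle=0$ by (\ref{inv}). Thus $S_jv=0$ for all $j$, and $v=0$. So kernel and range are complementary, and after a congruence
\[
 S_j=\begin{bmatrix}S_j'&X_j\\0&S_j''\end{bmatrix}.
\]
The identity is still a multiplier, both of $\bS$ and of the diagonal blocks. Applying (\ref{ker}) to $S_j$ and vectors $(0,w)$ and $(u,0)$, we find $\ker S_j''\subset\ker X_j$ and $\ker S_j'^*\subset\ker X_j^*$. Therefore $X_j=S_j'R_jS_j''$ for some $R_j$.

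Choose $\psi<\psi'<\varphi(\bS)$. By induction the diagonal blocks have $\psi'$-multipliers $H'$ and $H''$. For $H_\delta=\diag(\delta H',H'')$ and $v=(u,w)$ we get
\[
 \langle S_jv,H_\delta v\rangle=\delta\zeta'+\zeta''+\delta\,\langle R_jS_j''w,S_j'^*H'u\rangle ,\qquad \zeta'=\langle S_j'u,H'u\rangle,\quad \zeta''=\langle S_j''w,H''w\rangle .
\]
By the estimate following (\ref{ker}), the last term is at most $C\delta(\Re\zeta'\Re\zeta'')^{1/2}\le C\sqrt\delta\,\Re(\delta\zeta'+\zeta'')$ in modulus. Hence $H_\delta$ is a $\psi$-multiplier for small $\delta>0$.
\end{proof}

The proof shows how to compute $\varphi$ for regular $\bS$ by bisection. For given $\psi$ one looks for a nonzero solution of (\ref{lmi}), and splits the system by (\ref{inv}) if the solution is singular. If this ends with multipliers for all blocks, then $\varphi\ge\psi$. Otherwise $\varphi\le\psi$. The triangular form cannot be avoided: the system $\left[\begin{smallmatrix}K_1&K_3\\0&K_2\end{smallmatrix}\right]$ has the angle $\pi/2$, but by (\ref{ker}) it has no multiplier.

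We now turn to norms. Let $\bP$ and $\bQ$ be definite tuples of size $k$. The norm and the inf-sup constant of $\bS(\bK)$, with trial norm $\|\cdot\|_{\bP(\bK)}$ and test norm $\|\cdot\|_{\bQ(\bK)}$, are the largest and the smallest singular value of $\bQ(\bK)^{-1/2}\bS(\bK)\bP(\bK)^{-1/2}$. Let $\kappa(\bP,\bQ)$ be the supremum of their ratio over all positive $\bK$. The next lemma shows that nothing is lost by testing with a constant matrix.

\begin{lemma}\label{lem:lossless}
Let $\gamma>0$. The inf-sup constant is at least $\gamma$ for all positive $\bK$ if and only if there is a matrix $H$ with
\[
 F_j(H):=H^*S_j+S_j^*H-\gamma\,(P_j+H^*Q_jH)\succeq0\quad\text{for all }j .
\]
Such a matrix $H$ is nonsingular.
\end{lemma}

\begin{proof}
Let $H$ be such a matrix. If $Hv=0$, then $\langle P_jv,v\rangle\le0$ for all $j$, so $v=0$. For $y=(H\otimes I)x$ we have
\begin{equation}\label{test}
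 2\Re\langle\bS(\bK)x,y\rangle-\gamma\big(\|x\|^2_{\bP(\bK)}+\|y\|^2_{\bQ(\bK)}\big)=\sum_j\langle(F_j(H)\otimes K_j)x,x\rangle .
\end{equation}
The right-hand side is nonnegative, which gives the inf-sup estimate.

Conversely, let $\mathcal F$ be the set of Hermitian tuples $(X_j)$ such that, for some $H$, we have $X_j\preceq F_j(H)$ for all $j$. It is convex because the $F_j$ are concave. It is closed because $\sum_j\tr F_j(H)\to-\infty$ as $H\to\infty$. Suppose that $0\notin\mathcal F$. Strict separation yields $G_j\succeq0$ with $\sup_H\sum_j\tr(F_j(H)G_j)<0$. Since $\sum_j\tr F_j(H)$ is bounded above, this remains true if a small multiple of $I$ is added to each $G_j$. So we may assume that $K_j=G_j^T$ defines a positive tuple. By (\ref{vec}), the left-hand side of (\ref{test}) is then negative for $x=z$ and every $y$. But the inf-sup estimate provides a vector $y$ with $\|y\|_{\bQ(\bK)}=\|z\|_{\bP(\bK)}$ for which it is nonnegative.
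\end{proof}

\begin{theorem}\label{thm:opt}
Let $\bS$ be regular.
\begin{enumerate}
\item For all definite $\bP$, $\bQ$ we have $\kappa(\bP,\bQ)\ge1/\sin\varphi(\bS)$.
\item There are definite $\bP$, $\bQ$ with $\kappa(\bP,\bQ)<\infty$ if and only if $\bS$ has a multiplier. In this case
\[
 \inf_{\bP,\bQ}\kappa(\bP,\bQ)=\frac1{\sin\varphi(\bS)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=\kappa(\bP,\bQ)$ be finite. Direct sums of positive tuples are positive. So the largest singular value for one tuple is at most $\kappa$ times the smallest singular value for any other. After scaling $\bP$, all singular values thus lie in $[1/\kappa,1]$. Letting $\bK$ with $n=1$ tend to the $j$-th unit vector gives $|\langle S_jv,w\rangle|\le\|v\|_{P_j}\|w\|_{Q_j}$. Lemma~\ref{lem:lossless} provides a nonsingular $H$ with
\[
 \Re\langle S_jv,Hv\rangle\ge\frac1{2\kappa}\big(\|v\|_{P_j}^2+\|Hv\|^2_{Q_j}\big)\ge\frac1\kappa\,|\langle S_jv,Hv\rangle| .
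\]
So $H$ is a $\psi$-multiplier whenever $\sin\psi<1/\kappa$, and Lemma~\ref{lem:suff} gives $\sin\varphi\ge1/\kappa$.

If $\bS$ has a multiplier, then by Theorem~\ref{thm:dual} it has a $\psi$-multiplier $H$ for each $\psi\in(0,\varphi)$. With $P_j=\Re(H^*S_j)$ and $Q_j=H^{-*}P_jH^{-1}$, the singular values are those of $I+iY$ in Lemma~\ref{lem:suff}. They lie in $[1,1/\sin\psi]$.
\end{proof}

\section{The Hermitian case}\label{hermitian}

Throughout this section $\bS$ is regular and all $S_j$ are Hermitian. For MINRES one needs $\bP=\bQ$. We show that this restriction costs nothing, and that block Jacobi preconditioning in suitable variables suffices.

\begin{theorem}\label{thm:herm}
Let $0<\psi<\pi/2$.
\begin{enumerate}
\item $\bS$ has a $\psi$-multiplier if and only if there is a nonsingular $T$ such that, for all $j$, $u$ and $p$,
\begin{equation}\label{qd}
 T^*S_jT=\begin{bmatrix}A_j&B_j^*\\B_j&-C_j\end{bmatrix},\quad A_j,C_j\succeq0,\quad |\langle B_ju,p\rangle|\le\cot\psi\,\|u\|_{A_j}\|p\|_{C_j}.
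\end{equation}
The block sizes do not depend on $j$, and one of them may be zero.
\item In this case let $P_j=T^{-*}\diag(A_j,C_j)T^{-1}$. Then $\bP$ is definite, and for every positive $\bK$ the eigenvalues $\mu$ of $\bP(\bK)^{-1}\bS(\bK)$ satisfy $1\le|\mu|\le1/\sin\psi$. Those with $|\mu|>1$ occur in pairs $(\mu,-\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=\diag(I,-I)$, and partition $T^*S_jT$ as in (\ref{qd}). For $v=(u,p)$ we have
\[
 \langle T^*S_jTv,Jv\rangle=\langle A_ju,u\rangle+\langle C_jp,p\rangle-2i\Im\langle B_ju,p\rangle .
\]
Multiplying $u$ by complex scalars, we see that (\ref{qd}) holds exactly if $TJT^{-1}$ is a $\psi$-multiplier of $\bS$. So we must turn a given $\psi$-multiplier $H$ into an involution. We use an argument from the theory of convex invertible cones \cite{CL}.

A multiplier has no imaginary eigenvalue. Indeed, for a corresponding eigenvector $v$ the numbers $\langle S_jv,Hv\rangle$ would be imaginary, and (\ref{ker}) would give $S_jv=0$ for all $j$. Therefore the iteration $H\mapsto(H+H^{-1})/2$ produces nonsingular matrices and converges to the involution $\operatorname{sign}H$, see \cite[Theorem~5.6]{Hi}. The solutions of (\ref{mult}) form a closed convex cone. This cone contains the inverses of its nonsingular elements, because $\langle S_jv,H^{-1}v\rangle=\overline{\langle S_jw,Hw\rangle}$ for $v=Hw$. Hence it contains $\operatorname{sign}H$.

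By Lemma~\ref{lem:suff}, applied to $(T^*S_jT)_j$ and $J$, the tuple $\bP$ is definite, and $\bP(\bK)^{-1}\bS(\bK)$ is similar to $\left[\begin{smallmatrix}I&E^*\\E&-I\end{smallmatrix}\right]$ with $\|E\|\le\cot\psi$. Each positive singular value $\sigma$ of $E$ contributes the eigenvalues $\pm\sqrt{1+\sigma^2}$. All other eigenvalues are $\pm1$.
\end{proof}

The pairing of eigenvalues, found in \cite[Sect.~4]{KSZ} for a particular block structure, is thus a general feature of these optimal preconditioners. Next we impose the same constraint on each field, as in Stokes control. Let $D$ have full row rank and a nontrivial kernel, and let
\[
 \mathcal M=\begin{bmatrix}\bS(\bK)&B^*\\B&0\end{bmatrix}\quad\text{with}\quad B=I_k\otimes D,\qquad \mathcal P=\begin{bmatrix}\bP(\bK)&0\\0&R\end{bmatrix}.
\]

\begin{corollary}\label{cor:constr}
If $\bS$ has a $\psi$-multiplier, then there is a definite $\bP$ such that, with $R=B\bP(\bK)^{-1}B^*$, the condition number of $\mathcal P^{-1}\mathcal M$ is at most $(1+\sqrt5)/\sin\psi$ for all $\bK$ and $D$. Conversely, for every definite $\bP$ and every choice of positive definite matrices $R=R(\bK,D)$, its supremum over $\bK$ and $D$ is at least $1/\sin\varphi(\bS)$. The supremum is infinite if $\bS$ has no multiplier.
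\end{corollary}

\begin{proof}
If the columns of $V$ are a basis of $\ker D$, then the restriction of $\bS(\bK)$ to $\ker B$ is $\bS(V^*\bK V)$, and $V^*\bK V$ is positive. Take $\bP$ from Theorem~\ref{thm:herm}, divided by $\sin\psi$. Then Brezzi's constants satisfy $\alpha\ge\sin\psi$, $\|a\|\le1$ and $\beta=\|b\|=1$. By \cite[Sect.~2]{KSZ}, the moduli of the eigenvalues lie between $\alpha/(1+\|a\|^2/\beta^2)$ and $\frac12(\|a\|+\sqrt{\|a\|^2+4\|b\|^2})$. This gives the upper bound.

Conversely, the restriction to $\ker B$ is a block of $\mathcal M$ and its inverse is a block of $\mathcal M^{-1}$, in a decomposition that is orthogonal with respect to $\mathcal P$. Every positive tuple occurs as $V^*\bK V$. So the supremum is at least $\kappa(\bP,\bP)$, and Theorem~\ref{thm:opt} applies.
\end{proof}

\section{On the number of inner solves}\label{cost}

We now leave the class of linear preconditioners. A \emph{method} for (\ref{sys}) keeps a list of vectors in $\CC^n$, which initially consists of the $k$ blocks of $f$. For vectors $v,v_1,\dots,v_m$ in the list it may append
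\begin{itemize}
\item a linear combination of $v_1,\dots,v_m$,
\item a product $K_jv$, or
\item the $m$ blocks of $\bT(\bK)^{-1}(v_1,\dots,v_m)$, where $\bT$ is an allowed tuple of $m\times m$ matrices.
\end{itemize}
The last operation is an \emph{inner solve} of size $m$. The blocks of the output $\tilde x$ are taken from the list. The \emph{cost} is the sum of the sizes of all inner solves. All coefficients, the tuples $\bT$ and the order of the operations may depend on $\bK$ and $f$ in any way. In particular, inner products and spectral information are free.

A lower bound should not depend on a particular norm. We call a family of norms $\|\cdot\|_\bK$ on $\CC^{kn}$ \emph{admissible} if for each $\Lambda\ge1$ there is a constant $C_\Lambda$, independent of $n$, such that
\[
 C_\Lambda^{-1}|x|\le\|x\|_\bK\le C_\Lambda|x|\quad\text{whenever}\quad\Lambda^{-1}I\preceq K_j\preceq\Lambda I\ \text{ for all } j .
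\]
The Euclidean norm and the norms $\|x\|_{\bP(\bK)}$ are admissible. For regular $\bS$, so are the residual norms $\|\bS(\bK)x\|_{\bQ(\bK)^{-1}}$. To see this, compress $\bK$ to the span of the blocks of $x$, which has dimension at most $k$, and use compactness.

We say that $\bS$ can be \emph{solved to accuracy $\varepsilon$ at cost $N$} if there are an admissible family of norms and a number $N'$ with the following property. For every positive $\bK$ and every $f$, some method with cost at most $N$ and at most $N'$ products achieves
\[
 \|x-\tilde x\|_\bK\le\varepsilon\,\|x\|_\bK,\qquad x=\bS(\bK)^{-1}f .
\]
The number $N'$ may depend on $\bS$ and $\varepsilon$, but not on $\bK$. The quantity $N_\bS(\varepsilon)$ in (\ref{main}) is the least such $N$ when the allowed tuples are the definite ones. We set
\[
 q(\psi)=\tan\Big(\frac\pi4-\frac\psi2\Big)=\sqrt{\frac{1-\sin\psi}{1+\sin\psi}},\qquad\text{so that}\quad \ln\frac1{q(\psi)}=\artanh\sin\psi .
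\]

\begin{theorem}\label{thm:upper}
Let $0<\psi<\varphi(\bS)$ and let $m\ge2$ be even. Then $\bS$ can be solved to accuracy $2q(\psi)^m$ by $m$ definite solves of size $k$, all with the same tuple $\bP$. If $\bS$ has a multiplier, the norm can be taken to be $\|\cdot\|_{\bP(\bK)}$.
\end{theorem}

\begin{proof}
Let $q=q(\psi)$. If $\bS$ has a multiplier, choose a $\psi$-multiplier $H$ and let $\bP$ be as in Lemma~\ref{lem:suff}. The matrix $\mathcal T=\bP(\bK)^{-1}(H^*\otimes I)\bS(\bK)$ is normal with respect to $\bP(\bK)$, and its spectrum lies on the segment $1+i[-\cot\psi,\cot\psi]$. With the Chebyshev polynomial $T_m$, let
\[
 p_m(\lambda)=\frac{T_m(i(1-\lambda)\tan\psi)}{T_m(i\tan\psi)} .
\]
Then $p_m(0)=1$, and on the segment $|p_m|\le2/(q^{-m}+q^m)<2q^m$. The vector $\tilde x=x-p_m(\mathcal T)x$ is obtained from $f$ by $m$ solves with $\bP(\bK)$ and at most $mkd$ products.

In general, pass to the triangular form of Theorem~\ref{thm:dual}. Let $H$ and $\bP$ be block diagonal, formed from the multipliers of the diagonal blocks. Then $p_m(\mathcal T)$ is block upper triangular. Its diagonal blocks obey the strict bound above. Its other blocks are bounded in terms of the least integer $\Lambda$ with $\Lambda^{-1}I\preceq K_j\preceq\Lambda I$ for all $j$. Weight the $l$-th group of unknowns by $\delta^{-l}$, with a sufficiently small $\delta=\delta(\Lambda)>0$. The resulting norms are admissible, and in them $p_m(\mathcal T)$ has norm at most $2q^m$.
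\end{proof}

For the lower bound we allow more than definite solves, namely solves with every system whose angle is at least a given number $\psi_0$.

\begin{theorem}\label{thm:lower}
Let $\bS$ be regular and $\varphi=\varphi(\bS)<\psi_0\le\pi/2$. Allow all tuples $\bT$, of any size, with $\varphi(\bT)\ge\psi_0$. If $\bS$ can be solved to accuracy $\varepsilon$ at cost $N$, then
\begin{equation}\label{lower}
 \varepsilon\ge\left(\frac{\sin\frac{\psi_0-\varphi}2}{\sin\frac{\psi_0+\varphi}2}\right)^{kN}.
\end{equation}
In particular, $\varphi=0$ implies $\varepsilon\ge1$.
\end{theorem}

The idea is to place the data on a curve $\bK(t)$. Everything that a method computes is then a rational function of $t$ with poles far from the positive axis, whereas the solution has a pole close to it.

\begin{proof}
\emph{Step 1: The curve.} Choose $\tau\in[\varphi,\psi_0)$, arbitrarily close to $\varphi$, and positive tuples $\bK^\pm$ such that $\bS(e^{i\tau}\bK^++e^{-i\tau}\bK^-)$ is singular. By regularity $\tau>0$. Compressing $\bK^\pm$ to the span of the $k$ blocks of a null vector, we may assume that these matrices have size $n_0\le k$. Let
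\[
 \bK(t)=\bK^-+t\,\bK^+,\qquad t_0=e^{2i\tau},\qquad \Sigma=\{t\in\CC\setminus\{0\}:|\arg t|<2\psi_0\}.
\]
The matrix $\bS(\bK(t))$ is nonsingular for $t>0$ and singular at $t_0\in\Sigma$, so its inverse has a pole at $t_0$. Fix $f_0$ such that some scalar component $\xi(t)$ of $x(t)=\bS(\bK(t))^{-1}f_0$ has a pole at $t_0$.

For $t=\rho e^{2i\sigma}$ we have $\bK(t)=e^{i\sigma}(e^{i\sigma}\rho\bK^++e^{-i\sigma}\bK^-)$. Hence, for every allowed tuple $\bT$ of size $m$, the polynomial $\det\bT(\bK(t))$ has no zero in $\Sigma$. Its degree is at most $mn_0$.

\emph{Step 2: The instance.} Fix $b>1$ and let $I_b=[1/b,b]$. Let $\Delta=n_0N+N'+kd$, and let $r$ be a positive integer. Below, $C$ denotes constants independent of $r$. Let $E$ consist of the complement of $\Sigma$ in the Riemann sphere and the poles of $\xi$. This compact set does not meet $I_b$. By Lemma~\ref{lem:green} in the appendix there are $L\le Cr^2$ nodes $t_l\in I_b$ such that
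\begin{equation}\label{sample}
 \max_{I_b}|e|\le2\max_l|e(t_l)|
\end{equation}
for every rational function $e$ with at most $\deg\xi+r\Delta$ poles, all in $E$. We take
\[
 \bK=\bK(t_1)\oplus\dots\oplus\bK(t_L)
\]
and let $f$ consist of one copy of $f_0$ for each node. The solution $x$ consists of the values $x(t_l)$, so $|x|\le C\sqrt L$. The eigenvalues of the $K_j$ lie in an interval $[\Lambda^{-1},\Lambda]$ that does not depend on $r$.

Apply the hypothesis $r$ times, each time to the residual equation. A residual requires $kd$ products. We obtain a method with cost at most $rN$ and at most $r(N'+kd)$ products, whose output satisfies
\begin{equation}\label{restart}
 |x-\tilde x|\le C_\Lambda^2\,\varepsilon^r|x|\le C\,r\,\varepsilon^r .
\end{equation}

\emph{Step 3: The computed vectors are rational.} Each vector in the list consists of the values at the nodes of a function $p(t)/w(t)$. Here $p$ is a vector polynomial, and $w$ is the product of the determinants $\det\bT(\bK(t))$ of all inner solves performed so far. This follows by induction. A linear combination does not raise the maximal degree of the numerators, and a product raises it by at most one. By Cramer's rule, an inner solve of size $m$ raises the degrees of the numerators and of $w$ by at most $mn_0$.

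Thus the component $\tilde\xi$ of the output that corresponds to $\xi$ has at most $r\Delta$ poles in total. At most $rn_0N$ of them are finite, and none lies in $\Sigma$. So (\ref{sample}) applies to $e=\xi-\tilde\xi$, and (\ref{restart}) yields
\begin{equation}\label{small}
 \max_{I_b}|e|\le C\,r\,\varepsilon^r .
\end{equation}

\emph{Step 4: The pole at $t_0$.} Let $g_b(t,p)\ge0$ be the Green function of the complement of $I_b$ in the Riemann sphere. The maximum principle gives the Bernstein--Walsh inequality
\begin{equation}\label{BW}
 |e(t)|\le\max_{I_b}|e|\cdot\exp\sum_pg_b(t,p),
\end{equation}
where $p$ runs through the poles of $e$ with multiplicities. We may enlarge the sum to the poles of $\xi$ and those of $\tilde\xi$. Let $G(t)$ be the contribution of the poles of $\xi$. Since $\tilde\xi$ is holomorphic at $t_0$, we have
\[
 \lim_{t\to t_0}|e(t)|\exp(-G(t))=\lim_{t\to t_0}|\xi(t)|\exp(-G(t))=c>0,
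\]
and $c$ does not depend on $r$. With $\Gamma_b=\sup_{p\notin\Sigma}g_b(t_0,p)$, it follows from (\ref{small}) and (\ref{BW}) that
\[
 c\le C\,r\,\varepsilon^r\exp\big(rn_0N\,\Gamma_b+r\Delta\,g_b(t_0,\infty)\big).
\]
Taking $r$-th roots and letting $r\to\infty$, we obtain
\[
 \varepsilon\ge\exp\big(-n_0N\,\Gamma_b-\Delta\,g_b(t_0,\infty)\big).
\]
Now let $b\to\infty$. By Lemma~\ref{lem:green}, the term $g_b(t_0,\infty)$, which accounts for the products, tends to zero. The same lemma gives the limit of $\Gamma_b$, so that
\begin{equation}\label{n0}
 \varepsilon\ge\left(\frac{\sin\frac{\psi_0-\tau}2}{\sin\frac{\psi_0+\tau}2}\right)^{n_0N}.
\end{equation}
Since $n_0\le k$ and $\tau$ is arbitrarily close to $\varphi$, this proves (\ref{lower}).
\end{proof}

\begin{corollary}\label{cor:main}
The estimate (\ref{main}) holds for every regular $\bS$ and every $\varepsilon\in(0,1)$. For a family of regular tuples with fixed $k$, the cost $N_\bS(\varepsilon)$ is bounded over the family if and only if $\inf\varphi(\bS)>0$.
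\end{corollary}

\begin{proof}
Definite tuples have the angle $\pi/2$, and for $\psi_0=\pi/2$ the base in (\ref{lower}) is $q(\varphi)$. This gives the lower bound, which is trivial for $\varphi=\pi/2$. For the upper bound let $m$ be the smallest even integer greater than $\ln(2/\varepsilon)/\artanh\sin\varphi$, and use Theorem~\ref{thm:upper} with $\psi$ close to $\varphi$.
\end{proof}

\begin{remark}
The lower bound also holds if only real symmetric $K_j$ are considered, with complex $f$. In Step 2, replace $\bK$ by $\bK\oplus\overline{\bK}$, which is unitarily similar to a real tuple, and replace $f$ by $f\oplus0$.
\end{remark}

\begin{remark}\label{rem:schur}
Let $k=2$, let $\bS$ be Hermitian, and let (\ref{qd}) hold with blocks of size one. Write $A=\sum_jA_jK_j$, $B=\sum_jB_jK_j$ and $C=\sum_jC_jK_j$. The spectrum of $C^{-1}(C+BA^{-1}B^*)$ lies in $[1,1/\sin^2\psi]$. So $m$ Chebyshev steps for this Schur complement, followed by back substitution, achieve the accuracy $2q(\psi)^{2m}/\sin\psi$ in the norm of $\diag(A,C)$. They use $2m+1$ definite solves of size one.
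\end{remark}

\section{Application to optimal control problems}\label{applications}

We use the Pauli matrices
\[
 \sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \sigma_2=\begin{bmatrix}0&-i\\i&0\end{bmatrix},\qquad \sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]

\subsection{Time-periodic parabolic and Stokes control}

Systems built from one mass matrix and one stiffness matrix have $d=2$. Here every definite solve decouples into solves of size one, because $P_1$ and $P_2$ are simultaneously diagonalizable by congruence. Moreover, the angle is explicit for every $k$.

\begin{theorem}\label{thm:two}
Let $d=2$ and let $\bS$ be regular. Then
\[
 \varphi(\bS)=\tfrac12\min\{|\arg t| : t\ne0,\ \det(S_1+tS_2)=0\},
\]
where $\arg t\in(-\pi,\pi]$, and $\varphi(\bS)=\pi/2$ if there is no such root. The exponent $kN$ in (\ref{lower}) can be replaced by $N$.
\end{theorem}

\begin{proof}
Let $Z_1$ and $Z_2$ have numerical range in the sector $|\arg z|<\tau$, where $\tau<\pi/2$, and let $S_1\otimes Z_1+S_2\otimes Z_2$ be singular. Triangularizing $Z_1^{-1}Z_2$, we find an eigenvalue $t$ of this matrix with $\det(S_1+tS_2)=0$. For an eigenvector $v$ we have $t=\langle Z_2v,v\rangle/\langle Z_1v,v\rangle$, so $t\ne0$ and $|\arg t|<2\tau$. Conversely, a root $t\neq0$ with $|\arg t|<2\tau$ is a quotient $Z_2/Z_1$ of two numbers in the sector. Hence we can take $n_0=1$ in (\ref{n0}).
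\end{proof}

For (\ref{model}) we have $S_1=\sigma_3+\sqrt\nu\,\omega\,\sigma_2$ and $S_2=\sqrt\nu\,\sigma_1$. The roots are $t=\pm i\sqrt{\omega^2+1/\nu}$, so $\varphi=\pi/4$ for all $\nu$ and $\omega$. Since $S_1$ and $S_2$ anticommute, $H=S_1/\sqrt{1+\nu\omega^2}+\sigma_1$ is a $\pi/4$-multiplier. It leads to the known preconditioner with two diagonal blocks $\sqrt{1+\nu\omega^2}\,M+\sqrt\nu\,K$ and condition number at most $\sqrt2$, see, e.g., \cite{ZZZ}. By Theorem~\ref{thm:opt} no linear preconditioner is better.

By Theorem~\ref{thm:two}, no method with $N$ definite solves guarantees an accuracy below $(\sqrt2-1)^N$. Remark~\ref{rem:schur} attains this up to a constant factor, so the constant in the lower bound cannot be improved in general. The same statements hold for Stokes control on the discretely divergence-free subspace, where the inner solves are generalized Stokes problems. Corollary~\ref{cor:constr} covers the full Stokes control system.

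\subsection{Different weights for observation and control}

We now minimize $\frac12\|y-y_d\|_{M_o}^2+\frac\nu2\|u\|_{M_c}^2$ subject to $(K+i\omega M_s)y=M_cu$. The weighted mass matrices $M_o$, $M_c$ and $M_s$ describe the observation, the control and the conductivity. After eliminating the control and scaling, the optimality system has the matrix
\begin{equation}\label{weights}
 \begin{bmatrix} M_o & \sqrt\nu\,(K-i\omega M_s)\\ \sqrt\nu\,(K+i\omega M_s) & -M_c\end{bmatrix}.
\end{equation}
We take all four matrices positive definite. Semidefinite weights are limits of these, and the eigenvalue bounds carry over as long as the preconditioner stays positive definite. Let $\ell=2$ if $\omega>0$ and $\ell=1$ if $\omega=0$. Positive factors do not change the angle, so the off-diagonal part of (\ref{weights}) contributes the coefficient matrices $\sigma_1,\dots,\sigma_\ell$. We consider three classes of data.

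\begin{enumerate}
\item[(a)] \emph{Comparable weights.} Let $\chi^{-1}M_c\prec M_o\prec\chi M_c$ with $\chi>1$, or $M_o=M_c$ and $\chi=1$. Set $c=(\chi^{1/2}+\chi^{-1/2})/2$ and $s=(\chi^{1/2}-\chi^{-1/2})/2$. The hypothesis says that $M_o=(c+s)K'+(c-s)K''$ and $M_c=(c-s)K'+(c+s)K''$ with positive definite $K'$, $K''$. So
\[
 \bS=(\sigma_1,\dots,\sigma_\ell,\ c\sigma_3+sI,\ c\sigma_3-sI).
\]
\item[(b)] \emph{Unrelated weights.} Here $\bS=(\sigma_1,\dots,\sigma_\ell,\diag(1,0),\diag(0,-1))$.
\item[(c)] \emph{Unrelated weights and a known coercivity constant.} Let $\omega=0$, $K\succ\lambda(M_o+M_c)$ and $\eta=\lambda\sqrt\nu\in(0,1/4]$. With $\bK=(\sqrt\nu K-\eta(M_o+M_c),M_o,M_c)$ we have
\[
 \bS=(\sigma_1,\ \diag(1,0)+\eta\sigma_1,\ \diag(0,-1)+\eta\sigma_1).
\]
\end{enumerate}
All three tuples are regular, since the diagonal blocks of (\ref{weights}) are definite with opposite signs.

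\begin{theorem}\label{thm:weights}
The stability angles satisfy
\[
 \text{\rm(a)}\quad\frac1{\sin\varphi}=\sqrt{1+\ell c^2},\qquad\text{\rm(b)}\quad\varphi=0,\qquad\text{\rm(c)}\quad\lambda\sqrt\nu\le\sin\varphi\le6\lambda\sqrt\nu .
\]
In case {\rm(a)} let $h=(1+\ell c^2)^{-1/2}$ and $h_3=(1-\ell h^2)^{1/2}$. In the orthonormal eigenbasis of $h(\sigma_1+\dots+\sigma_\ell)+h_3\sigma_3$, ordered by the eigenvalues $1,-1$, the optimal condition number $1/h$ is attained by the block diagonal preconditioner $\diag(P_+,P_-)$ with
\[
 P_\pm=h\sqrt\nu\,(K+\omega M_s)+\frac{h_3}2(M_o+M_c)\pm\frac12(M_o-M_c).
\]
\end{theorem}

\begin{proof}
In cases (a) and (c) all $\det S_j$ are negative, so the blocks in (\ref{qd}) must be scalars. Let $T=[e_+,e_-]$. Then $A_jC_j+|B_j|^2=|\det S_j|\,|\det T|^2$, and (\ref{qd}) is equivalent to
\begin{equation}\label{crit}
 A_j=\langle S_je_+,e_+\rangle>0,\quad C_j=-\langle S_je_-,e_-\rangle>0,\quad A_jC_j\ge\sin^2\psi\,|\det S_j|\,|\det T|^2
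\end{equation}
for all $j$. By Lemma~\ref{lem:suff} and Theorems~\ref{thm:dual} and \ref{thm:herm}, $\varphi$ is the supremum of the angles $\psi$ for which (\ref{crit}) can be satisfied, provided that there is one.

(a) Here $|\det S_j|=1$. Normalize $|e_\pm|=1$, and let $u_i=\langle\sigma_ie_+,e_+\rangle$ and $v_i=-\langle\sigma_ie_-,e_-\rangle$. Then $u$ and $v$ are unit vectors in $\mathbb R^3$, and $\delta:=|\det T|^2=(1+u\cdot v)/2$. The inequalities in (\ref{crit}) read
\[
 u_iv_i\ge\delta\sin^2\psi\quad(i\le\ell),\qquad (cu_3\pm s)(cv_3\mp s)\ge\delta\sin^2\psi .
\]
Let $w=u_3v_3+\sum_{i\le\ell}u_iv_i$. By Cauchy's inequality $w\le1$ and $2w-u\cdot v\le1$, so $w\le\delta$. Multiply the first $\ell$ inequalities by $c^2$ and add the mean of the last two. Since $c^2-s^2=1$, this gives
\[
 (1+\ell c^2)\,\delta\sin^2\psi\le c^2w-s^2=1-c^2(1-w)\le w\le\delta .
\]
Hence $\sin\psi\le h$. For the eigenbasis in the statement we have $\delta=1$, $u_i=v_i=h$ for $i\le\ell$, and $u_3=v_3=h_3$. As $c^2h_3^2-s^2=h^2$, condition (\ref{crit}) holds with $\sin\psi=h$. The preconditioner is the one from Theorem~\ref{thm:herm}.

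(b) If $K'$ and $K''$ have numerical range in a sector $|\arg z|<\tau<\pi/2$, then so have $M_o$ and $M_c$. The angle in (b) is therefore at most the angle in (a) for every $\chi$, and the latter tends to zero as $\chi\to\infty$.

(c) The conditions $A_3>0$ and $C_2>0$ force, after scaling, $e_+=(1,u)$ and $e_-=(v,1)$ with $|u|^2<2\eta\Re u$ and $|v|^2<-2\eta\Re v$. So $|u|,|v|<2\eta$, and (\ref{crit}) for $j=1$ gives
\[
 \sin\psi\le\frac{2\sqrt{|uv|}}{1-|uv|}\le\frac{4\eta}{1-4\eta^2}\le6\eta .
\]
For $u=-v=\eta$ we have $\det T=1+\eta^2$ and $A_1C_1=4\eta^2$. For $j=2,3$ we have $|\det S_j|=\eta^2$ and $A_jC_j=\eta^2(1+2\eta^2)$. So (\ref{crit}) holds with $\sin\psi=2\eta/(1+\eta^2)\ge\eta$.
\end{proof}

For $\chi=1$ and $\omega>0$ the blocks $P_\pm$ are multiples of $M_o+\sqrt\nu(K+\omega M_s)$, and the condition number is $\sqrt3$. Thus the multiplier and the constant of \cite{KSZ} are optimal as soon as the conductivity matrix is independent of the mass matrix.

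By Corollary~\ref{cor:main}, the number of inner solves per digit is of exact order $\sqrt\chi$ in case (a) and $1/(\lambda\sqrt\nu)$ in case (c). The latter is the order in $\nu$ of the bounds that \cite{HH} obtains for a related system with arbitrary observation and control domains. In case (b), no method of the class considered here guarantees any error reduction at bounded cost. By Theorem~\ref{thm:lower} this remains true if solves with (\ref{model}), or with any other systems whose angles are bounded away from zero, are allowed as inner solves.

Case (b) also shows that commuting matrices do not reveal the angle for $d\ge3$. For $\omega=0$ and scalar arguments the determinant is $-(z_1^2+z_2z_3)$, which has no zero with all $|\arg z_j|<\pi/4$. Nevertheless $\varphi=0$.

\section{Concluding Remarks}

For systems of the form (\ref{sys}), robust solvability by definite solves is a property of the small matrices $S_j$ alone, and it can be decided by linear matrix inequalities of size $k$. When the angle degenerates, no rearrangement of the inner solves restores robustness in the worst case.

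The results have three limits. First, the hard instances in Theorem~\ref{thm:lower} are direct sums of small matrices and need not be discretizations of a given differential equation. The theorem shows that a robust method for a system with small angle must use more than positivity, or must use harder inner problems, as in \cite{MNN}. Second, the definite solves in Theorem~\ref{thm:upper} reduce to solves of size one for $d=2$ and in the situation of Remark~\ref{rem:schur}, but in general they remain coupled. Third, the leading terms in (\ref{main}) differ by a factor $k^2$, and we have not determined the exact rate for general $\bS$.

\section*{Appendix}

We use the notation $I_b$, $g_b$, $\Sigma$, $t_0=e^{2i\tau}$ and $\Gamma_b$ from the proof of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:green}
\begin{enumerate}
\item Let $E$ be a compact subset of the Riemann sphere that does not meet $I_b$. There is a constant $C$ such that, for each $m\ge1$, a set of at most $Cm^2$ equidistant nodes in $I_b$ satisfies (\ref{sample}) for all rational functions with at most $m$ poles, all in $E$.
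\item For $0<\tau<\psi_0\le\pi/2$ we have
\[
 \lim_{b\to\infty}g_b(t_0,\infty)=0,\qquad \lim_{b\to\infty}\Gamma_b=\ln\frac{\sin\frac{\psi_0+\tau}2}{\sin\frac{\psi_0-\tau}2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the inverse Joukowski map from the complement of $I_b$ onto the unit disc. Then $1-|\Phi(t)|\le C\operatorname{dist}(t,I_b)^{1/2}$ and
\[
 \exp(2g_b(t,p))=1+\frac{(1-|\Phi(t)|^2)(1-|\Phi(p)|^2)}{|\Phi(t)-\Phi(p)|^2}.
\]
Since $\max_E|\Phi|<1$, we get $g_b(t,p)\le C\operatorname{dist}(t,I_b)^{1/2}$ for $p\in E$ and $t$ near $I_b$. By (\ref{BW}) there is a constant $c>0$ such that $|e(t)|\le2\max_{I_b}|e|$ whenever $\operatorname{dist}(t,I_b)\le c/m^2$. Cauchy's estimate gives $\max_{I_b}|e'|\le(2m^2/c)\max_{I_b}|e|$. So nodes with spacing at most $c/(4m^2)$ satisfy (\ref{sample}).

The M\"obius map $\mu_b(t)=(t-1/b)/(1-t/b)$ sends $I_b$ onto $[0,\infty]$. As $b\to\infty$ it converges to the identity, uniformly on the sphere. We have $g_b(t,p)=g(\mu_b(t),\mu_b(p))$ with
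\[
 g(t,p)=\ln\left|\frac{\sqrt t-\overline{\sqrt p}}{\sqrt t-\sqrt p}\right| ,
\]
where the roots are taken in the upper half plane. Extended by zero for $p\in[0,\infty]$, this function is jointly continuous for $t$ near $t_0$ and $p$ away from $t_0$. Hence $g_b(t_0,p)\to g(t_0,p)$ uniformly for $p\notin\Sigma$. This gives the first limit.

For $p\notin\Sigma$ other than $0$ and $\infty$, write $\sqrt p=\rho e^{i\sigma}$ with $\psi_0\le\sigma\le\pi-\psi_0$. With $u=(\rho+1/\rho)/2\ge1$ we have
\[
 \exp(2g(t_0,p))=\frac{u-\cos(\sigma+\tau)}{u-\cos(\sigma-\tau)}\le\frac{\sin^2\frac{\sigma+\tau}2}{\sin^2\frac{\sigma-\tau}2}=\left(\frac{\tan\frac\sigma2+\tan\frac\tau2}{\tan\frac\sigma2-\tan\frac\tau2}\right)^2 ,
\]
with equality for $\rho=1$. The right-hand side decreases in $\sigma$, so the maximum is attained at $\sigma=\psi_0$.
\end{proof}

\end{document}
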